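# A Nearly Cubic Lower Bound for Error-Free Inner-Product Sketches of High-Dimensional Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching algorithms such as BinSketch replace a $d$-dimensional binary vector having $\psi$ ones by a short vector. Pratap, Bera and Revanuru asked how short such sketches can be. We study sketches that are compared by thresholding an inner product, and allow them to be nonlinear, asymmetric and real-valued with unlimited precision. For $d\ge\psi^{16}$, deciding without error whether two vectors share a one requires length $\Omega(\psi^3/\log^{11}\psi)$. Length $O(\psi^3\log d)$ suffices, and the earlier lower bounds known to us are essentially linear in $\psi$. More generally, for the same $d$, take an additive accuracy $\Delta\le\sqrt\psi$, a threshold at most $\psi/2$, and a failure probability $0\le\delta\le\exp(-C\log^3\psi)$. We show that the optimal length is $(\psi/\Delta)^2\min\{\log(1/\delta),\psi\}$, up to factors polylogarithmic in $d$. Corresponding lower bounds follow for Hamming distance, Jaccard similarity and Cosine similarity.

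## I. Introduction

Documents, shopping baskets and adjacency lists are often stored as binary vectors with few ones among very many coordinates. A sketching algorithm maps them to short vectors from which similarity can still be read. The reading step is commonly an inner product, or a Hamming, Euclidean or Cosine comparison that reduces to one.

Pratap, Bera and Revanuru [1] introduced BinSketch, which estimates the inner product of $\psi$-sparse vectors to within about $\sqrt\psi$ from sketches of length about $\psi^{3/2}$. Its predecessor BCS [2] uses about $\psi^2$ buckets. They ended by asking for a lower bound on the length.

A general lower bound faces three obstacles. The sketch may be nonlinear, as BinSketch is. A real coordinate can hold any number of bits. Finally, retrieval needs only a comparison with a threshold, so the scores need not approximate the similarities at all. We show that at accuracy $\sqrt\psi$ or finer, with large $d$ and small failure probability, these freedoms save at most polylogarithmic factors.

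### A. Our Contribution

Let $W$ be the set of vectors in $\{0,1\}^d$ with exactly $\psi$ ones. Lower bounds for $W$ also hold for vectors with at most $\psi$ ones.

**Definition 1.** Let $t\ge0$ and $\Delta\ge1$ be integers with $t+\Delta\le\psi$. A *$(t,\Delta,\delta)$-sketch of length $N$* is a random pair of maps $P,Q:W\to\mathbb R^N$ such that, for each $a,b\in W$, with probability at least $1-\delta$,
$$\mathrm{IP}(a,b)\ge t+\Delta\ \Rightarrow\ \langle P(a),Q(b)\rangle>0,\qquad \mathrm{IP}(a,b)\le t\ \Rightarrow\ \langle P(a),Q(b)\rangle\le0 .$$

The maps are arbitrary. A threshold depending on the query $b$ costs one extra coordinate, and a Euclidean or Hamming comparison costs at most two. We allow $\delta=0$, with $\ln(1/0)=\infty$.

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,C_0,r_0>0$ with the following property. Put*
$$r=\frac{\psi-t}{\Delta},\qquad \ell=\min\{\ln(1/\delta),\ \psi-t,\ r^2\}.$$
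*If $r\ge r_0$, $d\ge\psi r^{15}$ and $\ln(1/\delta)\ge C_0\ln^3r$, then every $(t,\Delta,\delta)$-sketch has length at least*
$$c_0\,\frac{r^2\,\ell}{\ln^{11}r}.$$

One-bit MinHash achieves length $O((\psi/\Delta)^2\min\{\ln(1/\delta),\psi\ln d\})$, as recalled in Section II. Comparing the two bounds gives the following.

**Corollary 3.** *Assume the hypotheses of Theorem 2 and $t\le\psi/2$. Assume also that $\min\{\ln(1/\delta),\psi\}\le(\psi/\Delta)^2$, which always holds when $\Delta\le\sqrt\psi$. Then the optimal length is*
$$(\psi/\Delta)^2\min\{\ln(1/\delta),\psi\},$$
*up to a factor $O(\ln^{11}\psi)$ from below and $O(\ln d)$ from above.*

Informally, the proof has three steps.

1. We normalize the score matrix, then fix some parts of the inputs and average over others. This leaves a matrix of rank at most $N$ that is bounded on nearly all disjoint pairs.
2. Boundedness limits how fast the mean score can move when the two inputs become correlated but stay disjoint.
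3. Low rank lets us imitate a small intersection, to first order, by such correlations. If $N$ is too small, the mean score therefore cannot drop to about zero when an intersection is planted, although correctness requires this.

### B. Related work

Table I shows three cases of our result.

**Table I.** Sketch length for $t\le\psi/2$ and $d\ge\psi^{16}$. The tilde hides a factor $\ln^{11}\psi$.

| Accuracy | Failure probability | Upper bound | Theorem 2 |
|---|---|---|---|
| $\Delta=1$ | $\delta=0$ | $O(\psi^3\log d)$ | $\tilde\Omega(\psi^3)$ |
| $\Delta=1$ | $C_0\ln^3\psi\le\ln\frac1\delta\le\psi$ | $O(\psi^2\log\frac1\delta)$ | $\tilde\Omega(\psi^2\log\frac1\delta)$ |
| $\Delta=\lfloor\sqrt\psi\rfloor$ | $\delta=0$ | $O(\psi^2\log d)$ | $\tilde\Omega(\psi^2)$ |

Pagh, Stöckel and Woodruff [5] bound the number of *bits* needed to estimate intersections. Such bounds do not apply to real coordinates. They also cannot exceed the $O(\psi\log d)$ bits needed to list the ones.

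The Johnson–Lindenstrauss lower bounds [6], [7], [8] require values to be preserved, and not only their signs. Silwal, Woodruff and Zhang [9] prove a quadratic lower bound for preserving norms of sparse real vectors by linear or sufficiently smooth maps.

For $\delta=0$, the optimal length is the *sign-rank* of the threshold matrix. The standard methods for bounding sign-rank [10], [11] give bounds at most about linear in $\psi$ here. The topological bound of Frick, Hosseini and Vasileuski [12] for Gap Hamming Distance is linear as well. In the other direction, Göös, Harms, Imbach and Sokolov [13] give length $2^{O(\psi)}$ for every $d$. If one of the two vectors has a single one, length $2\psi+1$ suffices [14], so it matters that both vectors have many ones.

Luan et al. [15] analyze random projections of bag-of-words vectors for ranking. The dimension needed for other retrieval tasks is studied in [16], [17], [18].

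Several of our ingredients have precedents. We use Forster's normalization [10]. Turning averages of a matrix into a univariate polynomial goes back to Razborov [19], and Razborov and Sherstov [20] combine polynomial methods with Forster's. Lemma 10 is an outlier-removal statement in the spirit of Dunagan and Vempala [21]. Observation 9 is a random-submatrix estimate of the kind in [22].

*Connection with BinSketch.* The thresholded estimator of [1] has the form in Definition 1. Let $\bar a_s,\bar b_s$ be the bitwise complements of the two sketches. Put $\alpha=|\bar a_s|/N$, $\beta=|\bar b_s|/N$ and $z=1-1/N$. Whenever it is defined, the estimate equals $\log_z\big(\alpha\beta N/\langle\bar a_s,\bar b_s\rangle\big)$. It exceeds $\lambda$ exactly when $\langle\bar a_s,\ z^\lambda\bar b_s-\beta\mathbf 1\rangle>0$.

Theorem 2 does not cover arbitrary decoders, such as comparing two lists of indices.

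### C. Applicability of our results

*Ranking of documents.* Suppose that, for every query $b\in W$, an inner-product score ranks all documents in $W$ that share a word with $b$ above all those that do not. Adding a threshold for each query gives a $(0,1,0)$-sketch. For $d\ge\psi^{16}$, every such embedding, learned or designed, therefore has dimension $\tilde\Omega(\psi^3)$.

*Hashing into buckets.* The $\psi^2$ buckets of BCS come from the birthday bound. In the range of the second row of Table I, no nonlinear sketch avoids this quadratic cost.

*Sign-rank and margin.* The disjointness matrix of $\psi$-subsets of $[d]$ has $m=\binom d\psi$ rows and margin $\gamma=\Omega(1/\psi)$. Random projection bounds its sign-rank by $O(\gamma^{-2}\log m)$ [24]. For $d=\psi^{16}$, this explicit matrix meets that bound up to polylogarithmic factors in $\psi$.

## II. Background

| Notation | Meaning |
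|---|---|
| $N$ | length of the sketch |
| $\psi,\ d$ | number of ones, ambient dimension |
| $t,\ \Delta,\ \delta$ | threshold, accuracy, failure probability |
| IP, Ham, JS, Cos | inner product, Hamming distance, Jaccard and Cosine similarity |
| $[q]$ | $\{1,\dots,q\}$ |

Variables are uniform and independent unless stated otherwise.

*MinHash [3], [4].* Hash the MinHash value of a vector to a random sign. Two vectors receive the same sign with probability $(1+\mathrm{JS})/2$. On $W$, this probability grows by at least $\Delta/(4\psi)$ when IP grows by $\Delta$. With $N$ independent signs, Hoeffding's inequality bounds the error of the midpoint threshold by $\exp(-N\Delta^2/(32\psi^2))$. A union bound over at most $d^{2\psi}$ pairs handles $\delta=0$. This proves the upper bound quoted above.

*Kernels.* A kernel $K$ on a finite set acts on $L^2$ of the uniform distribution by $(Kf)(x)=\mathbb E_yK(x,y)f(y)$. We write $\|K\|$ for its operator norm and $\|K\|_2=(\mathbb EK^2)^{1/2}$. By the Schur test, $\|K\|\le\alpha$ if all row and column averages of $|K|$ are at most $\alpha$. Bounding the trace norm gives
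$$|\mathbb E[HK]|\le\sqrt{\operatorname{rank}H}\ \|H\|_2\,\|K\|. \tag{1}$$

*Forster's theorem [10].* Let $X\subset\mathbb R^N$ be finite, with $|X|\ge N$ and every $N$ of its elements linearly independent. Then there is an invertible $A$ such that the unit vectors $x'=Ax/\|Ax\|$ satisfy $\mathbb E_{x\in X}\,x'x'^{\top}=\mathrm{Id}/N$.

*Matrix Chernoff bound [23].* Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i\|\le\mu$. For $\tau>0$,
$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|>6\mu+R\tau\Big]\le D\,2^{-\tau}. \tag{2}$$

*Markov's polynomial inequality.* A real polynomial of degree at most $k$ that is bounded by $R$ in absolute value on $[0,\frac12]$ has derivative at most $4k^2R$ in absolute value there.

*Mehler's formula.* Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\sigma$, and let $h_k$ be the orthonormal Hermite polynomials. Then $\mathbb E\,h_j(\xi)h_k(\xi')=\sigma^k\mathbf 1[j=k]$. For $|\sigma|<1$, the density of $(\xi,\xi')$ relative to the independent pair has second moment $1/(1-\sigma^2)$.

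## III. Analysis

### A. Inner-product similarity

This subsection proves Theorem 2. Put $L=\ln r$. We choose a small absolute constant $c_1$, then a small $c_0$, a large $C_0$, and finally a large $r_0$. Constants in $O(\cdot)$ may depend on $c_1$ only.

Suppose there is a sketch of length less than $c_0r^2\ell/L^{11}$. From now on, $N$ denotes this quantity rounded up. Set
$$q=\lceil r^{14}\rceil,\qquad \eta=r^{-6},\qquad T=\lceil\log_2 2N\rceil,\qquad \Delta_0=\lceil\ell/r\rceil,$$
$$n=\Big\lfloor\frac{r\Delta_0}{2T}\Big\rfloor,\qquad p=\frac{\ell}{10L},\qquad \varphi=\frac{c_1\ell}{L^3}.$$
The hypotheses imply
$$\ell\ge C_0L^3,\quad r\ell\le N\le r^4,\quad T\le6L,\quad \Delta_0\le\Delta,\quad \frac{\ell}{24L}\le\frac{r\Delta_0}{24L}\le n\le r^2. \tag{3}$$
In particular, $e^{-p/(30L)}\le\eta$, $4Tn^2/q\le\eta$ and $N\eta\le r^{-2}$.

Call an element of $\Omega=[q]^n$ a *block*. For $a,b\in\Omega$, let $I(a,b)$ be the number of distinct symbols that occur in both. For $\mathbf a,\mathbf b\in\Omega^T$, let $I(\mathbf a,\mathbf b)$ be the sum of this quantity over the $T$ corresponding pairs of blocks.

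We first put the sketch in a normal form.

**Lemma 4.** *There are maps $U,V$ from $\Omega^T$ to the unit ball of $\mathbb R^N$, invariant under permuting entries within each block, such that $M(\mathbf a,\mathbf b)=\langle U(\mathbf a),V(\mathbf b)\rangle$ satisfies $\mathbb E|M|\ge1/N$. Moreover, the set*
$$\mathcal E=\{I=0,\ M<0\}\cup\{I\ge\Delta_0,\ M>0\}$$
*has probability at most $e^{-\ell}$.*

*Proof.* Let $w=\lceil\Delta/\Delta_0\rceil$. Give each pair (block number, symbol) its own $w$ coordinates, and encode $\mathbf a$ by putting ones on the coordinates of the symbols it contains. This uses at most $Tnw\le\psi-t$ ones. Add $t$ ones common to all inputs. Fill up to weight $\psi$ from a further pool of $\psi-t$ coordinates, using disjoint pools for $\mathbf a$ and $\mathbf b$.

The construction uses at most $Tqw+2\psi\le\psi r^{15}$ coordinates, and it gives $\mathrm{IP}=t+wI$. By averaging, we can fix maps $P,Q$ that err on at most a fraction $\delta\le e^{-\ell}$ of the pairs $(\mathbf a,\mathbf b)$.

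Take $\epsilon>0$ smaller than every positive value of $\langle P,Q\rangle$. The matrix $\epsilon-\langle P,Q\rangle$ has rank at most $N$ and no zero entry. It is negative exactly where $\langle P,Q\rangle>0$. Factor it through $\mathbb R^N$, and perturb the vectors indexed by $\mathbf b$ into general position without changing any sign.

Apply Forster's theorem to those vectors, and apply the inverse transpose to the vectors indexed by $\mathbf a$. Scale all vectors to unit length. Signs are unchanged, and now $\mathbb E|M|\ge\mathbb EM^2=1/N$.

Finally, average $U$ and $V$ separately over permutations within blocks. The sign of $M$ depends only on the encoded binary vectors, so each new entry averages old entries of one sign. Hence neither the signs nor $\mathbb E|M|$ change. ∎

The entries of $M$ may be far larger than their mean. The next lemma removes this difficulty by restricting attention to one block.

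**Lemma 5.** *There are permutation-invariant maps $u,v:\Omega\to\mathbb R^N$ with $\|u(a)\|\le8N$ and $\|v(b)\|\le1$ for all $a,b$, and a set $\mathcal B\subseteq\Omega^2$ of probability at most $2e^{-2p}$, such that $H(a,b)=\langle u(a),v(b)\rangle$ satisfies:*

1. *$\mathbb EH\ge0.9$;*
2. *$|H(a,b)|\le60$ if $I(a,b)=0$ and $(a,b)\notin\mathcal B$;*
3. *$H(a,b)\le0.1$ if $I(a,b)\ge\Delta_0$ and $(a,b)\notin\mathcal B$.*

*Proof.* Let $f=M\cdot\mathbf 1[I=0,\ M>0]$. Then $0\le f\le1$ and
$$|M-f|\le\mathbf 1[I>0]+\mathbf 1_{\mathcal E}. \tag{4}$$
Therefore $\mathbb Ef\ge1/N-Tn^2/q-e^{-\ell}\ge1/(2N)$.

Let $\mathbb E_s$ denote expectation conditional on the first $s$ blocks of both inputs. Put $g_s=\mathbb E_sf$ and $e_s=\mathbb E_s\mathbf 1_{\mathcal E}$. All the norms $\|g_s\|_p$ lie in $[1/(2N),1]$. By the choice of $T$, some $s<T$ has $\|g_{s+1}\|_p\le2\|g_s\|_p$. Consider
$$Y=g_s^p-8^{-p}\,\mathbb E_s g_{s+1}^p-(8N)^{-p}-e^{\ell}(8N)^{-p}e_s .$$
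Each of the three subtracted terms has mean at most $4^{-p}\,\mathbb Eg_s^p$, so $\mathbb EY>0$. Fix the first $s$ blocks so that $Y>0$, and write $m$ for the value of $g_s$. Then
$$m>\frac1{8N},\qquad \mathbb E_sg_{s+1}^p<(8m)^p,\qquad e_s<e^{-\ell}(8N)^p\le e^{-\ell/2}.$$
Since $m>0$, the fixed blocks contribute nothing to $I$.

Let $a,b$ denote the blocks in position $s+1$. Let $u(a)$ be the average of $U/m$ over the later blocks, and let $v(b)$ be the average of $V$ over the later blocks. The later blocks of the two inputs are independent, so $H=\mathbb E_{s+1}M/m$.

Define $\mathcal B$ as the set where $g_{s+1}>8e^2m$ or $e_{s+1}>m/10$. By Markov's inequality, its probability is at most $e^{-2p}+80Ne^{-\ell/2}\le2e^{-2p}$.

By (4), $\mathbb EH\ge1-(\eta+e^{-\ell/2})/m\ge0.9$. If $I(a,b)=0$ outside $\mathcal B$, then (4) gives $|H|\le8e^2+\eta/m+0.1\le60$. If $I(a,b)\ge\Delta_0$, then $M\le\mathbf 1_{\mathcal E}$ for every choice of later blocks, which gives part 3. ∎

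We work with $H$ from now on. Since $|H|\le8N$ everywhere, part 2 gives $\|H\|_2\le61$. Define the first-order terms
$$\hat u(x)=\mathbb E[u(a)\mid a_1=x]-\mathbb Eu,\qquad \hat v(y)=\mathbb E[v(b)\mid b_1=y]-\mathbb Ev,$$
and put $B(x,y)=\langle\hat u(x),\hat v(y)\rangle$. The kernel $B$ on $[q]$ has zero row and column averages.

Call a distribution $\pi$ on $\Omega^2$ *mild* if $\pi(S)\le e^p\Pr[S]+\eta$ for every set $S$, where $\Pr$ is uniform. This holds if the density of $\pi$ exceeds $e^p$ with $\pi$-probability at most $\eta$. Every mild $\pi$ satisfies $\pi(\mathcal B)\le2\eta$.

**Lemma 6.** *Let $\pi_z$, for $z\in[0,1]$, be mild distributions with $\pi_z(I>0)\le\eta$. Suppose that $\mathbb E_{\pi_z}H=\sum_{k\ge0}f_kz^k$ with $\sum_k|f_k|\le8N$. Then $|f_1|=O(L^2)$.*

*Proof.* By Lemma 5, $|\mathbb E_{\pi_z}H|\le60+8N\cdot3\eta\le61$. Truncating the series at degree $\lceil\log_28N\rceil=O(L)$ changes it by at most $1$ on $[0,\frac12]$. Apply Markov's polynomial inequality at $z=0$. ∎

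We use two families of distributions. The first correlates the inputs one coordinate at a time.

**Lemma 7.** *Let $\kappa:[q]^2\to[0,q]$ have row averages $\kappa_1(x)\le\frac12$, column averages $\kappa_2(y)\le\frac12$, and mean $\mu\le p/(240Ln)$. Put*
$$\omega_z(x,y)=1+z\big(\kappa(x,y)-\kappa_1(x)-\kappa_2(y)+\mu\big).$$
*For $z\in[0,1]$, let $\pi_z$ draw the $n$ pairs $(a_i,b_i)$ independently with density $\omega_z$. Then $\pi_z$ is mild, and $\mathbb E_{\pi_z}H=\sum_kf_kz^k$ with*
$$\sum_k|f_k|\le8N,\qquad f_0=\mathbb EH,\qquad f_1=n\,\mathbb E[\kappa B],\qquad \Big|\sum_{k\ge2}f_k\Big|\le61\sqrt N\,\|\kappa\|^2 .$$

*Proof.* The function $\omega_z$ is nonnegative and has uniform marginals.

Put $\gamma=1/\ln(q+2)\ge1/(15L)$. For $0\le\nu\le q+1$ we have $(1+\nu)((1+\nu)^\gamma-1)\le4\nu$, as one checks separately for $\nu\le1$ and $\nu\ge1$. Since $\omega_z\le1+\mu+\kappa$, it follows that $\mathbb E\,\omega_z^{1+\gamma}\le1+8\mu$. Hence the density of $\pi_z$ exceeds $e^p$ with $\pi_z$-probability at most
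$$e^{-\gamma p}(1+8\mu)^n\le e^{-p/(30L)}\le\eta .$$

As an operator, $\omega_z=J+z(\mathrm{Id}-J)\kappa(\mathrm{Id}-J)$, where $J$ projects onto constants. Write $L^2(\Omega)=\bigoplus_kE_k$, where $E_k$ is spanned by products of mean-zero functions of $k$ distinct coordinates. The density of $\pi_z$ is the kernel of $\omega_z^{\otimes n}=\bigoplus_kz^kA_k$. Here $A_k$ acts on $E_k$, and $\|A_k\|\le\|\kappa\|^k\le1$.

Thus $|f_k|$ is at most the product of the $L^2$ norms of the $E_k$-components of $u$ and $v$. Cauchy–Schwarz gives $\sum_k|f_k|\le8N$. Applying (1) to $\bigoplus_{k\ge2}A_k$ gives the last bound. The formula for $f_1$ follows by differentiating the product density at $z=0$, using the symmetry of $u,v$ and the zero marginals of $B$. ∎

The second family correlates each coordinate of one input with every coordinate of the other. Put
$$\tau=3\log_2q\le62L,\qquad \theta=\frac1{4\tau}.$$

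**Lemma 8.** *Let $K$ be a kernel on $[q]$ with $|K|\le\theta$, $n\|K\|\le\frac1{50}$ and $n^2\mathbb EK^2\le\varphi$. Suppose that all row and column averages of $nK^2$ are at most $\theta/100$. Then $n^2|\mathbb E[KB]|=O(L^2)$.*

*Proof.* Draw independent uniform symbols $x_i^+,x_i^-,y_i^+,y_i^-$ for $i\in[n]$, and call them the sample. Form the $n\times n$ matrix $\Gamma_{ij}=K(x_i^+,y_j^+)$. We use the following estimate, proved in Appendix A.

**Observation 9.** *With probability at least $1-1/q$, the matrix $\Gamma$ has spectral norm at most $\frac12$ and $\sum_{i,j}\Gamma_{ij}^2\le p/8$.*

Let $\Gamma'=\Gamma$ on this event and $\Gamma'=0$ otherwise. Given the sample, draw jointly Gaussian vectors $\xi,\xi'\in\mathbb R^n$, each standard, with $\mathbb E\,\xi\xi'^\top=z\Gamma'$. Let $\pi_z$ be the law of
$$a_i=x_i^{\operatorname{sgn}\xi_i},\qquad b_j=y_j^{\operatorname{sgn}\xi'_j}.$$
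We check the hypotheses of Lemma 6.

The distribution $\pi_0$ is uniform. An intersection requires two sampled symbols to coincide, so $\pi_z(I>0)\le4n^2/q\le\eta$.

Fix the sample and rotate $\xi,\xi'$ so that $\Gamma'$ becomes diagonal, with singular values $\sigma_i\le\frac12$. By Mehler's formula, the density of $(\xi,\xi')$ relative to the case $z=0$ has second moment
$$\prod_i(1-z^2\sigma_i^2)^{-1}\le\exp\Big(2\sum_i\sigma_i^2\Big)\le e^{p/4}.$$
Under the correlated law, it therefore exceeds $e^p$ with probability at most $e^{-3p/4}\le\eta$. Averaging over the sample shows that $\pi_z$ is mild.

Next expand $u$ and $v$ in Hermite polynomials of the rotated variables. Mehler's formula and Cauchy–Schwarz show that, given the sample, the mean of $H$ is a power series in $z$ whose coefficients have absolute sum at most $8N$. Its linear coefficient is
$$\sum_{i,j}\Gamma'_{ij}\big\langle\mathbb E[\xi_iu],\mathbb E[\xi'_jv]\big\rangle=\frac2\pi\sum_{i,j}\Gamma'_{ij}\langle\tilde u_i,\tilde v_j\rangle .$$
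Here $\tilde u_i=\mathbb E[u\operatorname{sgn}\xi_i\mid\text{sample}]$, and $\tilde v_j$ is defined in the same way. Averaging over the sample preserves the bound $8N$. So Lemma 6 applies, and the mean of the displayed expression is $O(L^2)$ in absolute value.

Replacing $\Gamma'$ by $\Gamma$ changes that mean by at most $8Nn^2/q\le1$. Also,
$$\mathbb E[\tilde u_i\mid x_i^+]=\tfrac12\hat u(x_i^+),\qquad \mathbb E[\tilde v_j\mid y_j^+]=\tfrac12\hat v(y_j^+),$$
and the $x$'s are independent of the $y$'s. The mean after the replacement is therefore $n^2\,\mathbb E[KB]/(2\pi)$. ∎

Lemmas 7 and 8 will control $B$ on distinct symbols. Low rank lets us express its diagonal through those values. The next lemma, proved in Appendix B, supplies the kernel that does this.

**Lemma 10.** *There are a set $G\subseteq[q]$ with $|G|\ge q/2$ and a symmetric kernel $\Pi$ on $[q]$ such that*
$$\|\Pi\|\le1,\qquad \mathbb E\Pi^2\le N,\qquad |\Pi(x,y)|\le42NL,\qquad \mathbb E_y\Pi(x,y)^2\le42NL$$
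*for all $x,y$, and*
$$n\,\big|\mathbb E[\mathbf 1_G(x)B(x,x)]-\mathbb E[\Pi B]\big|\le1 .$$

**Lemma 11.** $n\,\big|\mathbb E[\mathbf 1_G(x)B(x,x)]\big|=O\big(L^2\sqrt{N/\varphi}\big)$.

*Proof.* Let $K=\frac1n\sqrt{\varphi/N}\,\Pi$. By Lemma 10 and (3),
$$n^2\mathbb EK^2\le\varphi,\qquad n\|K\|\le\tfrac1{100},\qquad n|K|\le r^5 .$$
For small enough $c_1$, every row and column average of $nK^2$ is at most
$$42L\varphi/n\le1008c_1/L\le\theta/100 .$$

Write $K=K_0+K_+-K_-$. Here $K_0$ keeps the entries with $|K|\le\theta$, and $K_+,K_-\ge0$ are the positive and negative parts of the remaining entries. Since $K_++K_-\le K^2/\theta$, the row and column averages of $n(K_++K_-)$ are at most $\frac1{100}$.

The Schur test now gives $n\|K_0\|\le\frac1{50}$. So Lemma 8 applies to $K_0$, and $n^2|\mathbb E[K_0B]|=O(L^2)$.

Next take $\kappa=nK_\pm$. For small $c_1$,
$$n\,\mathbb E\kappa\le\varphi/\theta\le p/(240L),$$
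so Lemma 7 applies. Under its distributions, $a_i=b_i$ has probability at most $(2+r^5)/q$. For $i\ne j$, the event $a_i=b_j$ has probability $1/q$. Hence $\pi_z(I>0)\le\eta$, and Lemma 6 gives $n^2|\mathbb E[K_\pm B]|=O(L^2)$.

Adding the three bounds yields
$$n|\mathbb E[\Pi B]|=\sqrt{N/\varphi}\cdot n^2|\mathbb E[KB]|=O\big(L^2\sqrt{N/\varphi}\big).$$
Lemma 10 completes the proof. ∎

*Proof of Theorem 2.* We now plant an intersection. Let
$$\rho=\frac{4(\Delta_0+24L)}{n},\qquad \kappa(x,y)=\rho q\,\mathbf 1[x=y\in G].$$
By (3), $\rho=O(L^2/r)$, and in particular $\rho\le\frac12$. The row and column averages of $\kappa$ are at most $\rho$, and $\|\kappa\|\le\rho$. For large $C_0$ and $r_0$,
$$n\,\mathbb E\kappa\le4\Delta_0+96L\le p/(240L).$$
Thus Lemma 7 applies.

Since $\omega_1\ge\kappa$, under $\pi_1$ each coordinate independently has $a_i=b_i$ with probability at least $\rho/2$. By Chernoff's bound, at least $\Delta_0$ coordinates match, except with probability $e^{-6L}=\eta$. The entries of $a$ are distinct, except with probability $\eta$. So $I\ge\Delta_0$ and $(a,b)\notin\mathcal B$ hold together, except with probability $4\eta$. Part 3 of Lemma 5 gives
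$$\mathbb E_{\pi_1}H\le0.1+32N\eta\le0.2 .$$

On the other hand, $f_0=\mathbb EH\ge0.9$ and $f_1=\rho n\,\mathbb E[\mathbf 1_G(x)B(x,x)]$. Lemmas 7 and 11 therefore imply
$$0.7\le|f_1|+\Big|\sum_{k\ge2}f_k\Big|
=O\big(\rho L^2\sqrt{N/\varphi}\big)+O\big(\rho^2\sqrt N\big)
=O\bigg(\sqrt{\frac{NL^{11}}{r^2\ell}}+\sqrt{\frac{NL^8}{r^4}}\bigg).$$
We have $N\le2c_0r^2\ell/L^{11}$ and $\ell\le r^2$, so the right side is $O(\sqrt{c_0})$. This is a contradiction for small $c_0$. ∎

### B. Hamming distance

On $W$ we have $\mathrm{Ham}=2(\psi-\mathrm{IP})$. Separating distance at least $2h$ from distance at most $2h-2\Delta$ is therefore the case $t=\psi-h$ of Theorem 2, with $r=h/\Delta$.

In particular, take $\psi=\lfloor k/2\rfloor+1$, $t=0$ and $\Delta=1$. For $d\ge k^{16}$, the predicate $\mathrm{Ham}(x,y)\le k$ on $\{0,1\}^d$ has sign-rank $\Omega(k^3/\log^{11}k)$.

### C. Jaccard and Cosine similarity

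On $W$ we have $\mathrm{Cos}=\mathrm{IP}/\psi$ and $\mathrm{JS}=\mathrm{IP}/(2\psi-\mathrm{IP})$. Fix $\alpha\in[0,1)$, and let $\varepsilon\ge1/\psi$ be sufficiently small in terms of $\alpha$. For either measure, consider separating similarity at most $\alpha$ from similarity at least $\alpha+\varepsilon$. This is a $(t,\Delta)$ test with $\psi-t=\Omega_\alpha(\psi)$ and $\varepsilon\psi/2\le\Delta\le4\varepsilon\psi$.

If $d\ge\psi(2/\varepsilon)^{15}$ and $\ln(1/\delta)\ge C_0\ln^3(2/\varepsilon)$, Theorem 2 shows that the length must be
$$\Omega_\alpha\!\left(\frac{\varepsilon^{-2}\min\{\ln(1/\delta),\ \psi,\ \varepsilon^{-2}\}}{\ln^{11}(1/\varepsilon)}\right).$$

## IV. Summary and open questions

We determined, up to polylogarithmic factors, the optimal length of inner-product sketches for sparse binary data at every accuracy $\Delta\le\sqrt\psi$. This holds for thresholds up to $\psi/2$, a polynomially large ambient dimension, and quasi-polynomially small or zero failure probability. In the exact, error-free case the length is essentially cubic in the sparsity.

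Several cases remain open.

- When $\min\{\ln(1/\delta),\psi\}$ is much larger than $(\psi/\Delta)^2$, which requires $\Delta>\sqrt\psi$, our bound stops at about $(\psi/\Delta)^4$. The loss comes from the terms of degree at least two in Lemma 7.
- The proof does not cover constant failure probability.
- We do not recover the factor $\log d$ in the upper bound. By [13], that factor cannot persist for arbitrarily large $d$.
- The exponents $11$ and $15$ were not optimized. It would be interesting to prove the cubic bound with $d$ close to $\psi^3$.

## Appendix A. Proof of Observation 9

Write $x_i,y_j$ for $x_i^+,y_j^+$, and put $\beta=\theta/100$ and $\alpha=1/50$. First draw the $y_j$, and let $k(x)=(K(x,y_j))_{j\in[n]}\in\mathbb R^n$. We apply (2) three times.

1. For a fixed $x$, the scalars $K(x,y_j)^2$ are at most $\theta^2$, and their sum has mean at most $\beta$. Taking a union bound over $x$, we get $\|k(x)\|^2\le R:=6\beta+\theta^2\tau$ for all $x$.

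2. The operators $K(\cdot,y_j)\otimes K(\cdot,y_j)$ on $L^2([q])$ have norm at most $\beta/n$. Their sum has mean $nKK^*$, of norm at most $\alpha^2/n$. The sum has the same nonzero eigenvalues as $\mathbb E_xk(x)k(x)^\top$. Hence $n\|\mathbb E_xk(x)k(x)^\top\|\le6\alpha^2+\beta\tau$.

3. The scalars $\mathbb E_xK(x,y_j)^2$ are at most $\beta/n$, and their sum has mean at most $\varphi/n$. Hence $n\,\mathbb E_x\|k(x)\|^2\le6\varphi+\beta\tau$.

Condition on $y_j$ satisfying these three conclusions, and draw the $x_i$. Apply (2) to $\Gamma^\top\Gamma=\sum_ik(x_i)k(x_i)^\top$ and to its trace. Since $\beta\tau=1/400$ and $\theta\tau=1/4$, we obtain
$$\|\Gamma^\top\Gamma\|\le36\alpha^2+12\beta\tau+\theta^2\tau^2\le\tfrac14,$$
$$\sum_{i,j}\Gamma_{ij}^2\le36\varphi+12\beta\tau+\theta^2\tau^2\le36\varphi+1\le p/8 .$$
The total failure probability is at most $(2q+n+2)2^{-\tau}\le1/q$. ∎

## Appendix B. Proof of Lemma 10

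Put $\zeta=r^{-20}$ and $\Lambda=2N\ln(1+4/\zeta)\le42NL$. For $G\subseteq[q]$, let
$$\Sigma_G=\zeta\,\mathrm{Id}+\frac1q\sum_{y\in G}\hat v(y)\hat v(y)^\top .$$
Since $\|\hat v(y)\|\le2$, the eigenvalues of $\Sigma_G$ lie in $[\zeta,\zeta+4]$. Choose $G$ to minimize
$$\ln\det\Sigma_G+\Lambda(1-|G|/q),$$
and write $\Sigma=\Sigma_G$.

Comparison with the full set $[q]$ gives $\Lambda(1-|G|/q)\le N\ln(1+4/\zeta)$. Hence $|G|\ge q/2$.

For $x\in G$, let $\lambda_x=\hat v(x)^\top\Sigma^{-1}\hat v(x)$. Removing $x$ from $G$ multiplies the determinant by $1-\lambda_x/q$. By minimality,
$$\lambda_x/q\le-\ln(1-\lambda_x/q)\le\Lambda/q,$$
so $\lambda_x\le\Lambda$.

Define
$$\Pi(x,y)=\mathbf 1_G(x)\mathbf 1_G(y)\,\hat v(x)^\top\Sigma^{-1}\hat v(y).$$
This kernel is positive semidefinite. Its nonzero eigenvalues are those of $\mathrm{Id}-\zeta\Sigma^{-1}$, so $\|\Pi\|\le1$ and $\mathbb E\Pi^2\le N$. Cauchy–Schwarz gives $|\Pi|\le\Lambda$. For $x\in G$,
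$$\mathbb E_y\Pi(x,y)^2=\hat v(x)^\top\Sigma^{-1}(\Sigma-\zeta\,\mathrm{Id})\Sigma^{-1}\hat v(x)\le\Lambda,$$
and the rows outside $G$ vanish.

Finally, for $x\in G$,
$$\mathbb E_y\big[\Pi(x,y)\hat v(y)\big]=\hat v(x)-\zeta\Sigma^{-1}\hat v(x),\qquad \|\zeta\Sigma^{-1}\hat v(x)\|^2\le\zeta\Lambda .$$
Take the inner product with $\hat u(x)$, which has norm at most $16N$, and average over $x$. This gives
$$n\,\big|\mathbb E[\mathbf 1_G(x)B(x,x)]-\mathbb E[\Pi B]\big|\le16nN\sqrt{\zeta\Lambda}\le16r^{-3/2}\le1 .\qquad∎$$
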